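# Online Bayesian shrinkage regression revisited: a counterexample and a short proof of the corrected guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper examines the main theorem of Jamil and Bouchachia, a logarithmic bound on the regret of the online shrinkage algorithm OSLOG. The theorem is false as stated, so it cannot be proved at full strength. We prove the same inequality, with the same constants, after making two changes to the algorithm and restricting its parameter. The proof is one completion of the square followed by a determinant inequality, and none of the three amendments can be omitted. We also analyse the unchanged algorithm. Its regret can be linear in the number of trials $T$. When its weights stay bounded and away from zero, the worst-case regret is of order $T^{1/3}$, up to a logarithmic factor.

**Keywords** Online regression · Lasso · Regret bounds · Counterexamples

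## 1 Introduction

The lasso of Tibshirani [1] fits inputs $x_s\in\mathbb R^n$ to outcomes $y_s\in\mathbb R$ by minimising

$$G_t(w)=L_t^w+2a\|w\|_1,\qquad L_t^w=\sum_{s=1}^t(y_s-w'x_s)^2, \tag{1}$$

where $a>0$. Starting from the Gibbs sampler of Park and Casella [2], Rajaratnam et al. [3] obtained SLOG, which approaches a minimiser through a sequence of reweighted ridge regressions.

In the online setting the learner sees $x_t$, predicts $\gamma_t$, and then pays $(y_t-\gamma_t)^2$. We write $L_T(\cdot)$ for its total loss over $T$ trials. The OSLOG algorithm of Jamil and Bouchachia [4] performs one SLOG step per trial. Put

$$M_t=\sum_{s\le t}x_sx_s',\qquad b_t=\sum_{s\le t}y_sx_s,\qquad D_w=\operatorname{diag}(\operatorname{abs}(w)).$$

OSLOG starts at $w_0=(1,\dots,1)'$ and computes

$$\gamma_t=w_{t-1}'x_t,\qquad A_t=M_t+aD_{w_{t-1}}^{-1},\qquad w_t=A_t^{-1}b_t. \tag{2}$$

Theorem 2 of [4] assumes that $|y_t|\le Y$ and that $w_{T-1}$ has no zero coordinate. It asserts that, for every $a>0$ and with $D=D_{w_{T-1}}$, the total loss satisfies

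$$L_T\le\inf_w\left(L_T^w+a\|D^{-1/2}w\|_2^2\right)+Y^2\left(2n\ln\frac{16Y^2}{a\sqrt\pi}+\ln\det\frac{M_T+aD^{-1}}{8Y^2}\right). \tag{3}$$

**This assertion is false.** For $n=T=a=Y=1$, $x_1=1$ and $y_1=-1$, it reads $4\le\frac12+\ln(64/\pi)\approx3.51$. Section 4 shows that changing the constants cannot save it. We therefore prove corrected statements.

The closest valid result is the guarantee for the aggregating algorithm for regression (AAR) of Vovk [5] and Azoury and Warmuth [6]; see also Forster [7] and [8, Theorem 11.8]. The shortest proofs of it that we know first establish a general regret lemma for time-varying regularisers. They use Fenchel duality [9] or the analysis of follow-the-regularised-leader [10, Sect. 7.11], and then split the squared loss between a linear term and the regulariser.

Our Theorem 1 is the AAR guarantee for non-decreasing penalties, and it can also be deduced from [9, Lemma 1]. What we offer there is a shorter proof. It uses the telescoping idea behind McMahan's strong follow-the-regularised-leader lemma [11], but evaluates the quadratic objective exactly. No general regret lemma, duality, integration or rank-one inverse formula is needed.

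The contributions of this paper are:

1. A short, self-contained proof of (3) for a corrected algorithm, on the largest possible range of $a$.
2. A regret bound of order $T^{1/3}(\ln T)^{2/3}$ for OSLOG itself, when its weights stay bounded and away from zero.
3. Counterexamples showing that no correction can be omitted and that the exponent $1/3$ is sharp.

We know of no earlier source for items 2 and 3.

Section 2 derives the corrected algorithm and Section 3 proves the upper bounds. The counterexamples are in Section 4, and Section 5 concludes.

## 2 Derivation of the corrected algorithm

Throughout, $|y_t|\le Y$ with $Y>0$, and $\|v\|_A^2=v'Av$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. For positive definite penalty matrices $\Lambda_t$, define

$$F_t(w)=L_t^w+w'\Lambda_tw,\qquad \Phi_t=\min_wF_t(w),\qquad A_t=M_t+\Lambda_t,\qquad w_t=A_t^{-1}b_t.$$

OSLOG corresponds to $\Lambda_t=aD_{w_{t-1}}^{-1}$. Since $F_t(w)=w'A_tw-2b_t'w+\sum_{s\le t}y_s^2$, completing the square gives

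$$F_t(w)=\Phi_t+\|w-w_t\|_{A_t}^2. \tag{4}$$

If $\Lambda_T=aD^{-1}$, collecting the logarithms shows that the right-hand side of (3) equals

$$U_T=\Phi_T+Y^2\ln\frac{\det A_T}{\kappa^n},\qquad \kappa=\frac{\pi a^2}{32Y^2}. \tag{5}$$

The only other ingredient is a standard lemma (cf. [8, 12]).

**Lemma 1** *If $N_0$ is positive definite and $N_t\succeq N_{t-1}+x_tx_t'$ for $1\le t\le T$, then*

$$\sum_{t=1}^Tx_t'N_t^{-1}x_t\le\ln\frac{\det N_T}{\det N_0}.$$

*Proof* With $h_t=x_t'N_t^{-1}x_t$,

$$0<\det N_{t-1}\le\det(N_t-x_tx_t')=(1-h_t)\det N_t\le e^{-h_t}\det N_t.$$

The equality is $\det(I-vv')=1-v'v$ for $v=N_t^{-1/2}x_t$. Take logarithms and sum. □

We make two changes to OSLOG. First, $x_t$ enters the matrix before the prediction is made, as in AAR. We call $x_t'A_t^{-1}b_{t-1}$ the *forward prediction*. Second, $D$ stores the smallest absolute value that each weight has taken so far, so the penalty $aD^{-1}$ never decreases.

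**Algorithm 1** Monotone OSLOG

```
Initialise: a > 0, M = 0, b = 0, d = (1,...,1)'
FOR t = 1, 2, ...
  (1) Read x_t
  (2) M = M + x_t x_t',  D = diag(d)
  (3) A^{-1} = sqrt(D) (aI + sqrt(D) M sqrt(D))^{-1} sqrt(D)
  (4) Predict x_t' A^{-1} b                    [first change]
  (5) Read y_t and set b = b + y_t x_t
  (6) w = A^{-1} b
  (7) d = min(d, abs(w)), coordinatewise       [second change]
END FOR
```

**Remark 1** Line 3 is the formula used in [4]. It equals $(M+aD^{-1})^{-1}$ when $D$ is invertible. In both algorithms it keeps a weight at zero once that weight vanishes. Hence, if $w_{T-1}$ has no zero coordinate, the penalties $\Lambda_1,\dots,\Lambda_T$ are all well defined.

## 3 Analysis of the performance guarantees

### 3.1 The corrected algorithm

**Theorem 1** *Let $\Lambda_1\preceq\dots\preceq\Lambda_T$ be positive definite, possibly depending on the data. The forward predictions $\gamma_t=x_t'A_t^{-1}b_{t-1}$ satisfy*

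$$\sum_{t=1}^T(y_t-\gamma_t)^2\le\Phi_T+Y^2\ln\frac{\det A_T}{\det\Lambda_1}.$$

*Proof* Set $\Lambda_0=\Lambda_1$, so that $\Phi_0=0$ and $A_0=\Lambda_1$. The vector $z_t=A_t^{-1}b_{t-1}$ satisfies $\gamma_t=z_t'x_t$ and $w_t-z_t=y_tA_t^{-1}x_t$. By the definition of $\Phi_{t-1}$, then $\Lambda_{t-1}\preceq\Lambda_t$, then (4),

$$\Phi_{t-1}+(y_t-\gamma_t)^2\le F_{t-1}(z_t)+(y_t-z_t'x_t)^2\le F_t(z_t)=\Phi_t+y_t^2\,x_t'A_t^{-1}x_t.$$

Sum over $t$ and apply Lemma 1 with $N_t=A_t$. □

**Corollary 1** *Run Algorithm 1 with any $a>0$, and suppose that $w_{T-1}$ has no zero coordinate. Let $U_T$ be the right-hand side of (3) for the matrix $D$ used at trial $T$. Then*

$$L_T(\text{Algorithm 1})\le U_T+nY^2\ln\frac{\pi a}{32Y^2}.$$

*In particular, (3) holds whenever $a\le32Y^2/\pi$.*

*Proof* Apply Theorem 1 with $\Lambda_1=aI$ and compare with (5). □

**Remark 2** Theorem 1 also covers a matrix $D$ held fixed for all trials. The forward predictions then satisfy (3) whenever $\det(aD^{-1})\ge\kappa^n$.

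### 3.2 The unchanged algorithm

We now return to OSLOG as defined in (2) and compare its loss with the lasso objective (1). Put $\Delta_t=w_t-w_{t-1}$. The next lemma uses the usual majorisation behind reweighted least squares (see, for example, [13]).

**Lemma 2** *If $w_{T-1}$ has no zero coordinate, then*

$$L_T(\mathrm{OSLOG})\ge G_T(w_T)-2an+\sum_{t=1}^T\|\Delta_t\|_{A_t}^2.$$

*Proof* The inequality $2|u|\le u^2/d+d$ for $d>0$ gives $G_t(w)\le F_t(w)+a\|w_{t-1}\|_1$, with equality at $w=w_{t-1}$. By (4),

$$\begin{aligned}\|\Delta_t\|_{A_t}^2=F_t(w_{t-1})-F_t(w_t)&\le G_t(w_{t-1})-G_t(w_t)\\&=(y_t-\gamma_t)^2+G_{t-1}(w_{t-1})-G_t(w_t).\end{aligned}$$

Sum over $t$ and use $G_0(w_0)=2an$. □

For the rest of this section fix $P,R>0$, assume that $\|x_t\|_\infty\le R$, and put

$$B=\{w:\|w\|_1\le P\},\qquad v_t\in\operatorname*{argmin}_{w\in B}G_t(w),\qquad H=n(Y+PR)^2\ln(1+T^2R^2).$$

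The following lemma adapts the follow-the-leader analysis of Hazan et al. [12] to inexact minimisers. For other results on inexact online updates, see [14].

**Lemma 3** *Let $u_0,\dots,u_{T-1}\in B$ and $g_t=G_t(u_t)-G_t(v_t)$. For every $0<\theta\le\frac12$,*

$$\sum_{t=1}^T(y_t-u_{t-1}'x_t)^2\le G_T(v_T)+\frac H\theta+\theta\left(4P^2+2\sum_{t=0}^{T-1}g_t\right).$$

*Proof* For $w\in B$ and $0<s<1$,

$$G_t(v_t)\le G_t\big((1-s)v_t+sw\big)\le(1-s)G_t(v_t)+sG_t(w)-s(1-s)\|w-v_t\|_{M_t}^2.$$

Rearranging, dividing by $s$ and letting $s\to0$ gives $\|w-v_t\|_{M_t}^2\le G_t(w)-G_t(v_t)$.

Fix $t\ge1$ and put $\delta=v_t-u_{t-1}$ and $r=y_t-u_{t-1}'x_t$. Apply the last inequality at time $t-1$ to both $v_t$ and $u_{t-1}$. Since $2\theta\le1$,

$$\begin{aligned}\theta\|\delta\|_{M_{t-1}}^2&\le2\theta\|v_t-v_{t-1}\|_{M_{t-1}}^2+2\theta\|u_{t-1}-v_{t-1}\|_{M_{t-1}}^2\\&\le G_{t-1}(v_t)-G_{t-1}(v_{t-1})+2\theta g_{t-1}.\end{aligned}$$

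Also $G_t(v_t)-G_{t-1}(v_t)=(r-x_t'\delta)^2\ge r^2-2r\,x_t'\delta+\theta(x_t'\delta)^2$. Together these give

$$r^2\le G_t(v_t)-G_{t-1}(v_{t-1})+2\theta g_{t-1}+2r\,x_t'\delta-\theta\|\delta\|_{M_t}^2.$$

Let $N_t=M_t+I/T$. Completing the square, and using $|r|\le Y+PR$ and $\|\delta\|_2\le2P$, we get

$$2r\,x_t'\delta-\theta\|\delta\|_{M_t}^2\le\frac{(Y+PR)^2}{\theta}\,x_t'N_t^{-1}x_t+\frac{4\theta P^2}{T}.$$

Sum over $t$, use $G_0(v_0)=0$, and apply Lemma 1. Finally, $\det N_T/\det N_0=\det(I+TM_T)\le(1+T^2R^2)^n$, because the determinant of a positive definite matrix is at most the product of its diagonal entries. □

**Theorem 2** *Suppose that the weights of OSLOG satisfy $\|w_t\|_1\le P$ and $|w_{t,i}|\ge C>0$ for all $i$ and all $0\le t\le T$. Then*

$$L_T(\mathrm{OSLOG})\le\min_{\|w\|_1\le P}\left(L_T^w+2a\|w\|_1\right)+6an+4P^2+4H+12\left(\frac{aP^2H^2T}{C}\right)^{1/3}.$$

*Proof* Put $Z=L_T(\mathrm{OSLOG})-G_T(v_T)+2an$ and $K=aP^2T/C$. Since $w_T\in B$, Lemma 2 gives $\sum_t\|\Delta_t\|_{A_t}^2\le Z$.

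We apply Lemma 3 with $u_t=w_t$, so that $g_0=2an$. For $t\ge1$ the function $G_t$ is differentiable at $w_t$, and the equation $A_tw_t=b_t$ gives

$$|\partial_iG_t(w_t)|=2a\left|1-\frac{|w_{t,i}|}{|w_{t-1,i}|}\right|\le\frac{2a|\Delta_{t,i}|}{|w_{t-1,i}|}\le2\sqrt{a/C}\,\|\Delta_t\|_{A_t}.$$

The last step uses $\|\Delta_t\|_{A_t}^2\ge a\Delta_{t,i}^2/|w_{t-1,i}|$. By convexity,

$$g_t\le\nabla G_t(w_t)'(w_t-v_t)\le4P\sqrt{a/C}\,\|\Delta_t\|_{A_t}.$$

The Cauchy–Schwarz inequality then yields $\sum_{t=1}^{T-1}g_t\le4\sqrt{KZ}$, and so

$$Z\le4an+2P^2+\frac H\theta+8\theta\sqrt{KZ}\le4an+2P^2+\frac H\theta+32\theta^2K+\frac Z2.$$

Thus $Z\le8an+4P^2+2H/\theta+64\theta^2K$. For $\theta=\min\{\frac12,\frac14(H/K)^{1/3}\}$, the last two terms add up to at most $4H+12(KH^2)^{1/3}$. □

**Remark 3** Remark 2 of [4] suggests iterating the weight update within each trial to approach the lasso solution. For the exact lasso weights on $B$, Lemma 3 with $u_t=v_t$ and $\theta=\frac12$ bounds the loss by $G_T(v_T)+2H+2P^2$. This regret is logarithmic, and the weights are allowed to vanish.

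## 4 Study of counterexamples

Corollary 1 makes three amendments: forward prediction, a restriction on $a$, and a monotone penalty. Propositions 1 and 2 show that (3) fails if any one is dropped while the other two are kept.

**Proposition 1**

*(i) With OSLOG's prediction rule, (3) can fail for $n=T=a=Y=1$.*

*(ii) If $a>32Y^2/\pi$, no prediction rule guarantees (3) for $T=1$ and $D=I$.*

*Proof* (i) Take $x_1=1$ and $y_1=-1$. Then $\gamma_1=1$ and the loss is $4$. Also $\Phi_1=\frac12$ and $A_1=2$, so $U_1=\frac12+\ln(64/\pi)<4$.

(ii) Take $x_1=0$ and choose $y_1\in\{-Y,Y\}$ with $y_1\gamma_1\le0$. The loss is at least $Y^2$, whereas $U_1=Y^2+nY^2\ln\frac{32Y^2}{\pi a}<Y^2$. □

**Proposition 2** *Let $n=a=Y=1$ and $T\ge4$. There are data with $x_t=1$ and $y_t\in(0,1]$ for which all weights of OSLOG are positive and*

$$L_T(\mathrm{OSLOG})\ge T-5,\qquad U_T\le7+\ln\frac{32(T+6)}{\pi}.$$

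*The same holds if OSLOG uses forward predictions.*

*Proof* Let $m=T-2$, $y_1=1/m!$, and $y_t=1$ for $t\ge2$. Then

$$w_1=\frac1{2\,m!},\qquad 0<w_t=\frac{t-1+y_1}{t+1/w_{t-1}}\le t\,w_{t-1},$$

so $w_t\le t!/(2\,m!)$. For $2\le t\le m$, both $w_{t-1}$ and the forward prediction $b_{t-1}/A_t\le w_t$ are at most $t!/(2\,m!)$. Since $(1-\gamma)^2\ge1-2\gamma$ and $\sum_{t=1}^m t!\le2\,m!$, either rule loses at least

$$\sum_{t=2}^m\left(1-\frac{t!}{m!}\right)\ge m-3=T-5.$$

Now put $q_t=1/w_t$. Then $q_1=2\,m!$ and $q_t\le2+q_{t-1}/(t-1)$ for $t\ge2$. Induction from $t=2$ gives $q_t\le4+2\,m!/(t-1)!$, so $q_{T-1}\le6$. Hence $A_T\le T+6$ and $\Phi_T\le F_T(1)\le7$. Substitute these into (5). □

That example passes through very small weights. The next one keeps all weights near $1$ and makes them oscillate slowly.

**Proposition 3** *Let $n=2$, $a=1$ and $Y=3$. For every sufficiently large $T$ there are data with $\|x_t\|_\infty\le1$ and $|y_t|\le3$ for which OSLOG has $w_t\in[\frac12,\frac32]^2$ and $\|w_t\|_1=2$ for all $0\le t\le T$, while*

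$$L_T(\mathrm{OSLOG})\ge L_T^{w_T}+\frac{T^{1/3}}{26},\qquad U_T\le L_T^{w_T}+112.$$

*Proof* We prescribe the weights and then construct data that produce them. Let $\omega=(2T)^{-1/3}$, $f_0=0$, and $f_t=\frac14(1-\cos((t-1)\omega))$ for $t\ge1$. Put $w_t=(1+f_t,\,1-f_t)'$ and $s_0=0$. For $t\ge1$ define recursively

$$s_t=D_{w_{t-1}}^{-1}w_t,\qquad x_t=s_t-s_{t-1}+M_{t-1}\Delta_t,\qquad y_t=1+w_t'x_t.$$

The identity $b_t=M_tw_t+s_t$ holds at $t=0$, and it is preserved because

$$b_t=M_{t-1}w_{t-1}+s_{t-1}+x_t+x_tx_t'w_t=M_tw_t+s_t.$$

It says that $A_tw_t=b_t$, so the $w_t$ are the weights of OSLOG on these data.

Next we bound the data. We have $x_1=(1,1)'$ and $y_1=3$. The definition of $f_t$ gives $|\Delta_{t,i}|\le\omega/4$ for $t\ge1$ and $|\Delta_{t,i}-\Delta_{t-1,i}|\le\omega^2/4$ for $t\ge2$. Therefore, for $t\ge2$,

$$|s_{t,i}-s_{t-1,i}|=\left|\frac{\Delta_{t,i}-\Delta_{t-1,i}}{w_{t-1,i}}-\frac{\Delta_{t-1,i}^2}{w_{t-1,i}\,w_{t-2,i}}\right|\le\frac{3\omega^2}4.$$

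Suppose that $\|x_j\|_\infty\le\omega^2$ for $2\le j<t$. Since $x_1'\Delta_t=0$,

$$\|M_{t-1}\Delta_t\|_\infty\le T\omega^4\|\Delta_t\|_1\le\frac{T\omega^5}2=\frac{\omega^2}4.$$

By induction, $\|x_t\|_\infty\le\omega^2\le1$ and $|y_t|\le1+2\omega^2\le3$ for $2\le t\le T$.

For the loss, note that $G_T(w_T)-2an=L_T^{w_T}$ and

$$\|\Delta_t\|_{A_t}^2\ge\Delta_t'D_{w_{t-1}}^{-1}\Delta_t\ge2(f_t-f_{t-1})^2.$$

Lemma 2 therefore gives

$$L_T(\mathrm{OSLOG})-L_T^{w_T}\ge\frac12\sin^2\frac\omega2\sum_{t=2}^T\sin^2\left(\left(t-\tfrac32\right)\omega\right).$$

The sum equals $\frac{T-1}2-\frac{\sin(2(T-1)\omega)}{4\sin\omega}$. Hence the right-hand side is $(1+o(1))\,T\omega^2/16$. This exceeds $T^{1/3}/26$ for large $T$, because $16\cdot2^{2/3}<26$.

Finally, $\Phi_T\le F_T(w_T)\le L_T^{w_T}+5$, and the diagonal entries of $A_T$ are at most $3+T\omega^4\le4$. With $\kappa=\pi/288$, (5) gives

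$$U_T\le L_T^{w_T}+5+18\ln(1152/\pi)<L_T^{w_T}+112.\qquad\square$$

Proposition 3 shows that the exponent $1/3$ in Theorem 2 cannot be lowered. Its estimate of $U_T$ holds whichever of $w_0,\dots,w_T$ is used to form $D$, so the failure of (3) is not a matter of indexing. It also refutes Corollary 1 of [4], whose boundedness assumptions it satisfies at every trial.

**Remark 4** The argument in [4] breaks at four points.

- Its Lemma 4 needs a single prior for all trials, but the prior changes with $w_{t-1}$.
- That prior is Gaussian but carries the normalising constant of a Laplace density.
- The function $\gamma\mapsto\exp(-(y-\gamma)^2/(8Y^2))$ is concave only where $|y-\gamma|\le2Y$, while $w'x_t$ is unbounded under the prior. Qian et al. [15] point out the same issue in the proof of [5, Theorem 4].
- In its display (11), the factor $1/(2\eta)=4Y^2$ becomes $Y^2$.

## 5 Conclusion

The published guarantee for OSLOG does not hold, and the algorithm does not have logarithmic worst-case regret. With forward prediction and a monotone penalty, the same inequality follows from evaluating the penalised loss at the vector used to predict. It then holds for all $a\le32Y^2/\pi$, and no algorithm can extend this range.

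The correction has a cost, since the penalty on a coordinate can never be relaxed after it has grown. Solving the constrained lasso exactly at each trial avoids this and still gives logarithmic regret, with larger constants. For OSLOG itself, with weights bounded and away from zero, we leave open whether the factor $(\ln T)^{2/3}$ in Theorem 2 is needed.
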